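# A Short Convergence Proof for Fukushima's Outer Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

Fukushima's algorithm maximizes a linear function over a compact convex subset of $R^n$, subject to finitely many inequalities given by finite convex functions. Its step sizes are positive, tend to zero and have a divergent sum. We derive its convergence theorem from two elementary inequalities, which yield feasibility and optimality in a single passage to the limit. The proof needs no multipliers, error bounds or Lipschitz constants. Assuming only that the problem is feasible, in place of Slater's condition, it shows that the algorithm either stops at an optimal solution or generates a sequence all of whose accumulation points are optimal.

---

CUTTING PLANE methods, which go back to Cheney and Goldstein [1959] and Kelley [1960], approximate a convex feasible set by a growing collection of linear inequalities. Fukushima [1983] showed that the latest inequalities suffice when a quadratic term is added to the objective and the step sizes diminish. His proof has two phases. The first shows that the iterates approach the feasible set, using Slater's condition, an error bound and the continuity of a parametric maximum. The second produces an optimal accumulation point.

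The method was extended to variational inequalities by Fukushima [1986] and, for paramonotone operators, by Bello Cruz and Iusem [2010]. The recent analysis of Behling et al. [2025] also begins with asymptotic feasibility, obtained from a contraction estimate, and it assumes square summable step sizes. Gibali et al. [2017] replace Slater's condition by a regularity condition on the cuts, but they require a strongly monotone operator, which excludes a linear objective. Helou Neto and De Pierro [2009] give a general theory for the related methods that alternate objective steps with feasibility steps. The simplest argument of this kind known to us is that of Devanathan and Boyd [2024]. It concerns a different algorithm, which must be given the optimal value and therefore never moves away from a solution.

In this paper, we prove Fukushima's theorem without a feasibility phase. One inequality, which Fukushima uses after discarding a term, provides a subsequence along which the steps vanish and the objective reaches at least the optimal value. A second inequality, obtained by reflecting the new iterate through the old one, shows that the limit of this subsequence is feasible. The argument applies to every feasible problem of Fukushima's form, and a few more lines show that all accumulation points are optimal. The whole proof is in Section 3. Sections 4 and 5 give an application and an example.

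## 1. PROBLEM AND ASSUMPTIONS

The problem under study is

$$(P)\qquad \text{Maximize}\quad cx\qquad \text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m,\qquad x\in X.$$

Here $c\in R^n$, the set $X\subset R^n$ is compact and convex, and each $g_i:R^n\to R$ is convex. Juxtaposition of vectors denotes the inner product, and $\|\cdot\|$ is the Euclidean norm. Our only further assumption is that the feasible set $S$ of $(P)$ is nonempty. This is weaker than Slater's condition, assumed by Fukushima, which asks for a point of $X$ at which all the $g_i$ are negative.

We use two standard facts about a finite convex function $g_i$ on $R^n$ (Rockafellar [1970], Corollary 10.1.1 and Theorem 23.4). It is continuous, and at each point $x$ it has a subgradient, that is, a vector $\gamma$ with

$$g_i(y)\ge g_i(x)+\gamma(y-x),\qquad \forall y\in R^n. \tag{1}$$

By continuity and compactness, $(P)$ has a finite optimal value $f^*$ and a nonempty compact set $S^*$ of optimal solutions.

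## 2. ALGORITHM

Fix step sizes satisfying

$$t_k>0,\qquad \lim_{k\to\infty}t_k=0,\qquad \sum_{k=1}^\infty t_k=\infty. \tag{2}$$

Fukushima's algorithm runs as follows.

*Step 1.* Take any $x^1\in X$ and set $k=1$.

*Step 2.* For each $i$, take any subgradient $\gamma_i^k$ of $g_i$ at $x^k$. Let $x^{k+1}$ maximize $t_kcx-\tfrac12\|x-x^k\|^2$ over the set

$$T_k=\{x\in X;\ g_i(x^k)+\gamma_i^k(x-x^k)\le 0,\ i=1,\dots,m\}. \tag{3}$$

*Step 3.* Stop if $x^{k+1}=x^k$. If not, repeat Step 2 with $k+1$ in place of $k$.

The set $T_k$ is compact and convex, and it contains $S$ by (1). The objective in Step 2 is continuous and strictly concave, so $x^{k+1}$ exists and is unique.

## 3. CONVERGENCE

Let $d_k$ denote the distance from $x^k$ to $S^*$. The first lemma contains all that we need to know about an iteration.

**LEMMA 1.** *At every iteration,*

$$2g_i(x^k)\le g_i(2x^k-x^{k+1}),\qquad i=1,\dots,m, \tag{4}$$

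$$\|x^{k+1}-x^k\|^2+2t_k(f^*-cx^{k+1})\le d_k^2-d_{k+1}^2. \tag{5}$$

*Proof.* By (1), and because $x^{k+1}\in T_k$,

$$g_i(2x^k-x^{k+1})\ge g_i(x^k)+\gamma_i^k(x^k-x^{k+1})\ge 2g_i(x^k).$$

This is (4). Next, let $z$ be a point of $S^*$ nearest to $x^k$. Since $z$ lies in the convex set $T_k$, the objective in Step 2 has a nonpositive derivative at $x^{k+1}$ in the direction $z-x^{k+1}$. That is,

$$2t_kc(z-x^{k+1})\le 2(x^{k+1}-x^k)(z-x^{k+1})=\|x^k-z\|^2-\|x^{k+1}-z\|^2-\|x^{k+1}-x^k\|^2 .$$

As $cz=f^*$, $\|x^k-z\|=d_k$ and $\|x^{k+1}-z\|\ge d_{k+1}$, we obtain (5). ∎

When the algorithm does not stop, put $r_k=(d_k^2-d_{k+1}^2)/t_k$.

**LEMMA 2.** *If $K$ is an infinite set of indices with $\limsup_{k\in K}r_k\le 0$, then $\{x^{k+1}\}_{k\in K}$ has an accumulation point in $S^*$.*

*Proof.* Passing to a subset of $K$, we may assume that $x^{k+1}\to\bar x\in X$ along $K$. Dividing (5) by $t_k$ gives

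$$\limsup_{k\in K}\ \|x^{k+1}-x^k\|^2/t_k\le 2(c\bar x-f^*).$$

The left side is nonnegative, so $c\bar x\ge f^*$. The right side is finite and $t_k\to0$, so $x^k\to\bar x$ along $K$ as well. In the limit, (4) becomes $2g_i(\bar x)\le g_i(\bar x)$, that is, $g_i(\bar x)\le0$. Hence $\bar x\in S^*$. ∎

**THEOREM.** *Let $(P)$ be a feasible problem as in Section 1, and let the step sizes satisfy (2). If the algorithm stops, it stops at an optimal solution. Otherwise, the sequence $\{x^k\}$ has an optimal accumulation point. Moreover, in that case $d_k\to0$, so that every accumulation point is optimal.*

*Proof.* If $x^{k+1}=x^k$, then (4) gives $g_i(x^k)\le0$ and (5) gives $cx^k\ge f^*$, so $x^k\in S^*$.

Suppose that the algorithm does not stop. The sums $\sum_{k=1}^N t_kr_k=d_1^2-d_{N+1}^2$ are bounded above while $\sum t_k=\infty$, so $\liminf r_k\le0$. By Lemma 2, $\{x^k\}$ has an optimal accumulation point. This already proves Fukushima's theorem.

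For the last assertion, fix $\epsilon>0$. Whenever $d_{k+1}\ge\max\{d_k,\epsilon\}$, we have $r_k\le0$ while $x^{k+1}$ is at distance at least $\epsilon$ from $S^*$. By Lemma 2, this happens only finitely often. Thus $d_{k+1}<\max\{d_k,\epsilon\}$ for all large $k$. The preceding paragraph shows that $d_k<\epsilon$ for arbitrarily large $k$, and induction then gives $d_k<\epsilon$ for all large $k$. ∎

*Remark.* Inequality (5) is the standard estimate for a projection or proximal step. It follows by expanding the first line of (13) in Fukushima [1983], whose second line discards the term that controls the length of the step. Deducing feasibility from vanishing steps is also a known idea. The usual route is a bound $g_i(x^k)\le L\|x^{k+1}-x^k\|$ with a Lipschitz constant $L$, as in Devanathan and Boyd, and (4) replaces this bound by an appeal to continuity. The device in the last paragraph of the proof, examining the indices at which a distance fails to decrease, is used by Maingé [2008] and by Bello Cruz and Iusem. The simplification comes from combining these ideas so that feasibility is checked only at the limit where optimality is obtained.

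## 4. APPLICATION

Fukushima lists retained constraints, deeper cuts and approximate subgradients among the topics for further study. The proof above gives convergence for such variants with one line changed.

**COROLLARY.** *Let $(P)$ be a feasible problem as in Section 1, let (2) hold, and let $0\le\epsilon_k\to0$. Starting from $x^1\in X$, and with no stopping test, let $x^{k+1}$ maximize $t_kcx-\tfrac12\|x-x^k\|^2$ over any closed convex set $T_k$ such that*

$$S\subset T_k\subset\{x\in X;\ l_i^k(x)\le0,\ i=1,\dots,m\},$$

*where each $l_i^k$ is affine, $l_i^k\le g_i$ on $R^n$, and $l_i^k(x^k)\ge g_i(x^k)-\epsilon_k$. Then $d_k\to0$.*

*Proof.* The proof of (5) is unchanged. In place of (4) we have

$$g_i(2x^k-x^{k+1})\ge 2l_i^k(x^k)-l_i^k(x^{k+1})\ge 2g_i(x^k)-2\epsilon_k,$$

which has the same limit in Lemma 2. The proof of the theorem for an infinite sequence now applies as written. ∎

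For instance, a Lagrangean dual leads to a constraint $\sigma-v(u)\le0$ in the variables $(u,\sigma)$, where

$$v(u)=\min_{y\in Y}\Big\{f_0(y)+\sum_{j=1}^q u_jf_j(y)\Big\},$$

$Y$ is nonempty and compact, and the $f_j$ are continuous. If $y^k\in Y$ attains this minimum at $u^k$ to within $\epsilon_k$, then $l^k(u,\sigma)=\sigma-f_0(y^k)-\sum_j u_jf_j(y^k)$ is an affine function of the required kind. The inner problems therefore need only be solved with errors tending to zero.

## 5. EXAMPLE

Fukushima's feasibility phase rests on his Lemma 4. It states that, under Slater's condition, an iteration with $t_k=0$ reduces the distance to $S$ by a fixed factor less than one. The following problem is covered by our theorem although no such factor exists.

Let $n=m=1$, $c=1$ and $X=[0,\tfrac12]$. Put $g_1(x)=0$ for $x\le0$ and $g_1(x)=e^{-1/x}$ for $0<x\le\tfrac12$, and continue $g_1$ along its tangent for $x>\tfrac12$. This function is convex, since it is continuously differentiable and $g_1''(x)=e^{-1/x}(1-2x)/x^4\ge0$ on $(0,\tfrac12)$. We have $S=S^*=\{0\}$, and Slater's condition fails.

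If $x^k>0$, then $T_k=[0,\,x^k-(x^k)^2]$, and so

$$x^{k+1}=x^k-(x^k)^2$$

for every $t_k\ge0$. From any $x^1\in(0,\tfrac12]$ the iterates decrease to the optimal solution, while the ratio $x^{k+1}/x^k$ tends to one.

## 6. CONCLUSION

Fukushima's theorem follows from the two inequalities of Lemma 1, a telescoping sum and the compactness of $X$. For feasible problems of the form $(P)$ and step sizes satisfying (2), the same argument shows that an infinite sequence of iterates approaches the solution set, with no constraint qualification. In particular, the sequence converges when the optimal solution is unique. We make no claim about convergence to a single point when there are several optimal solutions, or about the speed of convergence.
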